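# A GRAM–SCHMIDT PROOF OF SUBLINEAR REGRET FOR BAYESIAN OPTIMIZATION WITH EARLY TRIAL TERMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization with repeated noisy measurements can save time by ending unpromising trials early. The main theorem for OPPA, an optimizer for parallel neural network training, states that this preserves sublinear regret while cutting short every trial that is worse than an earlier one. The difficulty lies in a confidence bound for the Gaussian process posterior, whose existing proofs work with operator inverses or multivariate Gaussian mixtures. This paper presents a short, self-contained proof of the theorem from (a) one Gram–Schmidt orthogonalization, valid however the trials were stopped, and (b) Wald's identity for a single trial. The proof covers any function of bounded RKHS norm with the original parameters, and shows that inferior trials stop at the first opportunity. We also show that the explicit regret inequality in the original analysis can fail at short horizons. We prove it unchanged for all sufficiently long horizons, and with an additive term for every horizon.

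## 1 INTRODUCTION

The speed of multi-GPU neural network training depends on a *parallelism configuration* (PC), whose throughput is estimated by timing repeated training steps. OPPA (Anonymous, 2026) searches over PCs by Bayesian optimization (BO) and abandons a trial once its running average is no longer competitive. Its main theorem (OPPA Thm. 4.1, formalized as Thms. F.1 and F.2) has two halves. The regret over $N$ trials of at least $q_{\min}$ steps is $\widetilde{\mathcal O}(\sqrt{N/q_{\min}})$, and any PC slower than an earlier one is terminated early.

The original proof **imports its hardest step**, a confidence bound that holds at all inputs and all times, from Kirschner & Krause (2018). That bound needs the noise level of an observation to be fixed before the observation is made. Under early termination, *the length of a trial depends on its own noise*. A complete proof along these lines therefore needs both the theory behind the bound and a further reduction.

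This paper gives a proof that needs neither. We place the unknown function and the realized noise in *one vector*, so that each trial average is an inner product with that vector. Pythagoras' theorem then bounds the posterior error by a sum of scalars, one per trial, and each scalar is controlled by a one-dimensional likelihood ratio. In Sec. 3, we state the problem. We then describe the geometric step (Sec. 4.1), the probabilistic step (Sec. 4.2), and the resulting theorem (Sec. 4.3). In Sec. 5, we compare the argument with the shortest existing ones. Sec. A contains the full proof.

## 2 BACKGROUND AND RELATED WORKS

**Regret of GP-UCB.** Srinivas et al. (2012) bound the regret of the Gaussian process upper confidence bound (GP-UCB) rule by a sum of posterior standard deviations, and that sum by the information gain. We keep this outline. Flynn & Reeb (2025) retain the dependence on the noise level by separately counting the rounds of large variance. Che et al. (2026) analyze adaptive replication, also through the bound of Kirschner & Krause (2018).

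**Self-normalized bounds.** The usual confidence bound splits the posterior error into a bias and a vector-valued martingale (Abbasi-Yadkori et al., 2011). Kernel versions use a double mixture (Chowdhury & Gopalan, 2017) or a finite-dimensional truncation and a limit (Whitehouse et al., 2023). The shortest derivation we know is that of Maran & Szepesvári (2026, Lemma C.2). They verify a supermartingale one measurement at a time, using a rank-one inverse update, a determinant identity, and a scalar Gaussian average. Our probabilistic step also uses a scalar average.

**Likelihood ratios.** Stopped likelihood ratios and their Gaussian averages go back to Wald (1944) and Robbins (1970). Neiswanger & Ramdas (2021), Flynn & Reeb (2025), and Kirschner et al. (2025) apply this approach to GPs. Our martingale is their marginal likelihood ratio, factored by trials, and our confidence radius appears in the latter two works. *Neither the martingale nor the radius is new.*

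**Geometry of kernel regression.** Bounding an interpolation error by the norms of two residuals is classical (Golomb & Weinberger, 1959). So is treating GP regression as interpolation in a space enlarged by the noise (see Kanagawa et al., 2025). Lahr et al. (2025) give deterministic bounds of this kind for bounded noise, and Zhdanov & Kalnishkan (2013) study the sum of squared normalized prediction errors that appears below. Our contribution is to carry out this geometry on the stopped trial averages, where it yields the exponent of the likelihood ratio directly.

## 3 PROBLEM SETTING

We use the setting of OPPA Assumption F.1 and Algorithm 3. Let $k$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $f\in\mathcal H$ have a maximizer $x^*$. In the application, $\mathcal X$ is the finite set $\mathcal P$ of PCs and $f$ is the throughput $\mathcal R$. The cumulative regret is $R_N=\sum_{i\le N}(f(x^*)-f(x_i))$.

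Trial $i$ observes $y_{i,j}=f(x_i)+\varepsilon_{i,j}$ for $j=1,2,\dots$, with noise variance $s^2$. Write $\bar y_{i,q}$ and $\bar\varepsilon_{i,q}$ for averages over the first $q$ steps. Given integers $1\le q_{\min}\le q_{\max}$, the trial length $\hat q_i$ is the first $q\le q_{\max}$ with

$$q>q_{\min}\quad\text{and}\quad \bar y_{i,q}<\max_{l<i}\bar y_{l,\hat q_l}+\tau_q, \tag{1}$$

or $q_{\max}$ if there is none. Hence $\hat q_i\ge q_0\triangleq\min\{q_{\min}+1,q_{\max}\}$.

Let $\bar y_i=\bar y_{i,\hat q_i}$ and $\lambda_i=s^2/\hat q_i$. Collect the first $n$ inputs and averages in $\mathbf X_n$ and $\mathbf y_n$. With $\mathbf\Lambda_n=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ and $\mathbf G_n=k(\mathbf X_n,\mathbf X_n)+\mathbf\Lambda_n$, the posterior is

$$\mu_n(x)=k(x,\mathbf X_n)\mathbf G_n^{-1}\mathbf y_n,\qquad \sigma_n^2(x)=k(x,x)-k(x,\mathbf X_n)\mathbf G_n^{-1}k(\mathbf X_n,x). \tag{2}$$

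The input $x_i$ maximizes $\mu_{i-1}+\beta_i\sigma_{i-1}$. The information gained in trial $i$, and in total, is

$$\ell_i=\tfrac12\log\big(1+\sigma_{i-1}^2(x_i)/\lambda_i\big),\qquad \Gamma_n=\textstyle\sum_{i\le n}\ell_i. \tag{3}$$

Let $\gamma_n\ge\Gamma_n$ be the supremum of this sum over the inputs, with the trial lengths held fixed. For $\delta\in(0,1)$, the parameters in the OPPA analysis are

$$\beta_i=B+\sqrt{\log\frac{\det\mathbf G_{i-1}}{\det\mathbf\Lambda_{i-1}}+2\log\frac1\delta},\qquad \tau_q=s\sqrt{2\log\frac{2Nq_{\max}}{\delta}}\Big(\frac1{\sqrt{q_{\min}}}+\frac1{\sqrt q}\Big), \tag{4}$$

where $B\ge\|f\|_{\mathcal H}$. The original formula for $\beta_i$ has index $i$ on the right, which is unavailable when $x_i$ is selected. The condition on $\beta_i$ that we use holds with either index. The explicit inequality claimed in OPPA Thm. F.1 is

$$R_N\le s\beta_N\sqrt{8N\gamma_N/q_{\min}}. \tag{5}$$

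Two features of the problem shape the proof:

**A.** Given $\hat q_i$, **the average $\bar y_i$ need not be Gaussian or unbiased**, since an early stop forces it below the threshold in (1). We therefore never condition on $\hat q_i$.

**B.** **The variance $\sigma_{i-1}^2(x_i)$ may far exceed $\lambda_i$.** Such trials must be accounted for without losing the factor $s/\sqrt{q_{\min}}$.

## 4 METHOD

The proof has three steps: ① bounding the posterior error on every run, ② controlling that bound in probability, and ③ deducing the two guarantees.

### 4.1 ORTHOGONALIZING THE TRIALS

In Step ①, we standardize each trial average twice, once around the truth and once around the prediction:

$$\xi_i=\frac{\bar y_i-f(x_i)}{\sqrt{\lambda_i}},\qquad z_i=\frac{\bar y_i-\mu_{i-1}(x_i)}{d_i},\qquad\text{where } d_i=\sqrt{\sigma_{i-1}^2(x_i)+\lambda_i}. \tag{6}$$

The vector $(f,\xi_1,\dots,\xi_n)$ has squared length at most $B^2+\sum_i\xi_i^2$. The trials reveal its coordinates along $n$ orthonormal directions, and these coordinates are exactly $z_1,\dots,z_n$. Only the remainder, of squared length at most $B^2+\sum_i(\xi_i^2-z_i^2)$, can cause a posterior error (Lemma A.1). No distributional assumption is involved, so **A** causes no difficulty.

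### 4.2 STOPPING A LIKELIHOOD RATIO

In Step ②, we observe that $\exp(\frac12(\xi_i^2-z_i^2)-\ell_i)$ is a ratio of two normal densities at $\bar y_i$. By Wald's identity, it has mean one even though the trial is stopped adaptively. The product of these ratios is thus unlikely ever to reach $1/\delta$, which gives the confidence bound (Lemma A.2).

### 4.3 BOUNDING THE REGRET AND THE TRIAL LENGTHS

In Step ③, one scalar inequality handles small and large variances together, as **B** requires. Wald's identity is then reused to bound the trial lengths. This gives the main theorem.

**Theorem 4.1** (Informally stated in terms of $\mathcal R$)**.** *Suppose that every PC fits in memory and $q_{\max}\ge q_{\min}+2$. With the parameters (4), the following hold together with probability at least $1-2\delta$. The cumulative regret is $\widetilde{\mathcal O}(\sqrt{N/q_{\min}})$, and every trial $i\le N$ with $\mathcal R(P_i)<\max_{l<i}\mathcal R(P_l)$ has length $\hat q_i=q_{\min}+1<q_{\max}$.*

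Sec. A proves the formal version for general RKHS functions. The condition on $q_{\max}$ is needed only for the second half. It is implicit in the original theorem, because otherwise (1) cannot end any trial early.

## 5 COMPARISONS AND DISCUSSION

**Comparison with existing proofs.** The shortest complete proof we can assemble from earlier work combines the confidence argument of Maran & Szepesvári (2026) with the variance count of Flynn & Reeb (2025). Tab. 1 compares it with ours. The main saving is that one orthogonalization does the work of three separate calculations. Moreover, its Gram matrix is the matrix $\mathbf G_n$ that the algorithm already uses, so nothing has to be translated back.

Table 1: Steps in a complete proof of the regret guarantee.

| Task | Assembled from earlier work | This paper |
|---|---|---|
| Express the posterior | Convert (2) to operator form | Gram–Schmidt |
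| Bound its error | Bound bias and noise separately | Same step |
| Track the bound over time | Rank-one inverse and determinant updates | Same step |
| Allow random trial lengths | Pass to single measurements, then match posteriors and determinants | Optional stopping |
| Concentrate | Scalar Gaussian average and Ville's inequality | Unchanged |
| Sum the standard deviations | Split the trials and count those of large variance | $1-e^{-t}\le t$ |

One could instead take the confidence bound from Flynn & Reeb (2025). Their derivation evaluates a multivariate Gaussian integral, rearranges the result into an operator ellipsoid, and maximizes over that ellipsoid. It is also stated for single measurements, so the same reduction is needed.

**Failure of (5) at short horizons.** OPPA's step from (37) to (38) uses $u\le\log(1+u)$, which is false for $u>0$. Inequality (5) itself can fail. Take $\mathcal X=\{0,1\}$, a diagonal kernel with $k(0,0)=1$ and $k(1,1)=1/4$, and $f(x)=x/2$, so that $\|f\|_{\mathcal H}=B=1$. The first query is $x_1=0$, so $R_N\ge1/2$ on every run. For fixed $N$ and $s\to0$, both $\beta_N^2$ and $\gamma_N$ are $\mathcal O(\log(1/s))$ uniformly over runs (Remark A.1). The right side of (5) therefore tends to zero.

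Some correction is thus unavoidable. Thm. A.1 keeps the leading term of (5) and adds a term that does not affect the rate in Thm. 4.1. Sec. B recovers (5) exactly once $N$ is large enough.

**Generality.** For conditionally $s$-sub-Gaussian noise, (10) below becomes "$\le1$" and the proofs go through with a supermartingale. A fixed prior mean $\widehat{\mathcal R}$ is handled by applying Lemmas A.1 and A.2 to $f-\widehat{\mathcal R}$, with $B$ bounding its norm. Like the original analysis, ours concerns OPPA Algorithm 3. It does not cover implementation choices such as refitted hyperparameters, outlier removal, or constant $\beta_i$.

## 6 CONCLUSION

This paper proves the guarantee for BO with early trial termination from a Gram–Schmidt orthogonalization (Sec. 4.1) and a stopped scalar likelihood ratio (Sec. 4.2). The geometric step holds on every run, so the random trial lengths enter the probability only through optional stopping. No concentration theorem for vectors or kernels is needed.

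## A PROOF OF THM. 4.1

We use two textbook facts about a nonnegative martingale that starts at one. Its mean at a bounded stopping time is one (optional stopping). The probability that it ever reaches $1/\delta$ is at most $\delta$ (Ville, 1939).

**Assumption A.1.** *The function $f$ is fixed, with $\|f\|_{\mathcal H}\le B$, and $k(x,x)\le\kappa^2$ on $\mathcal X$ for some $\kappa>0$. The $\varepsilon_{i,j}$ are i.i.d. $\mathcal N(0,s^2)$ with $s>0$. The algorithm is that of Sec. 3, with each $x_i$ determined by the earlier trials.*

The bound on $k$ loses no generality, since $\gamma_1$ is infinite without it. We begin with the deterministic step, in the notation of (6).

**Lemma A.1.** *On every run, for all $n\ge0$ and $x\in\mathcal X$,*

$$\big(f(x)-\mu_n(x)\big)^2\le\sigma_n^2(x)\Big(B^2+\sum_{i\le n}(\xi_i^2-z_i^2)\Big). \tag{7}$$

*Moreover, $\log(\det\mathbf G_n/\det\mathbf\Lambda_n)=2\Gamma_n$.*

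*Proof.* Enlarge $\mathcal H$ by orthonormal vectors $e_1,\dots,e_n$ orthogonal to it. Write $k_x=k(x,\cdot)$ and set

$$F=f+\sum_{i\le n}\xi_ie_i,\qquad v_i=k_{x_i}+\sqrt{\lambda_i}\,e_i,$$

so that $\langle F,k_x\rangle=f(x)$ and $\langle F,v_i\rangle=\bar y_i$. For $m\le n$, the Gram matrix of $v_1,\dots,v_m$ is $\mathbf G_m$. The projection of $k_x$ onto their span therefore has coefficients $\mathbf G_m^{-1}k(\mathbf X_m,x)$. If $\Pi_m$ projects onto the orthogonal complement of this span, then (2) reads

$$f(x)-\mu_m(x)=\langle F,\Pi_mk_x\rangle,\qquad \sigma_m(x)=\|\Pi_mk_x\|. \tag{8}$$

Since $e_i$ is orthogonal to $k_{x_i},v_1,\dots,v_{i-1}$, the Gram–Schmidt vectors are the orthogonal sums

$$w_i=\Pi_{i-1}v_i=\Pi_{i-1}k_{x_i}+\sqrt{\lambda_i}\,e_i.$$

By (8), $\|w_i\|=d_i$ and $\langle F,w_i\rangle=\bar y_i-\mu_{i-1}(x_i)=d_iz_i$. Pythagoras' theorem now gives

$$\|\Pi_nF\|^2=\|f\|_{\mathcal H}^2+\sum_{i\le n}\xi_i^2-\sum_{i\le n}z_i^2.$$

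Applying Cauchy–Schwarz to $\langle F,\Pi_nk_x\rangle=\langle\Pi_nF,\Pi_nk_x\rangle$ proves (7). Gram–Schmidt preserves the Gram determinant, so $\det\mathbf G_n=\prod_id_i^2=\prod_i\lambda_ie^{2\ell_i}$. □

Next, let $\mathbb E_i$ denote expectation given the trials before $i$. For $a\in\mathbb R$, the quantity

$$Z_{i,q}(a)=\exp\Big(\frac q{s^2}\big(a\bar\varepsilon_{i,q}-\tfrac12a^2\big)\Big)=\prod_{j\le q}e^{(a\varepsilon_{i,j}-a^2/2)/s^2} \tag{9}$$

is a product of independent factors of mean one, and so is a martingale in $q$. Optional stopping gives Wald's identity

$$\mathbb E_i\,Z_{i,\hat q_i}(a)=\mathbb E_i\,Z_{i,q_0}(a)=1. \tag{10}$$

**Lemma A.2.** *With probability at least $1-\delta$, for all $n\ge0$ and $x\in\mathcal X$,*

$$|f(x)-\mu_n(x)|\le\sigma_n(x)\sqrt{B^2+2\Gamma_n+2\log(1/\delta)}.$$

*Proof.* Let $\varphi(\cdot\,;\theta,v)$ be the density of $\mathcal N(\theta,v)$. By (9),

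$$Z_{i,\hat q_i}\big(\theta-f(x_i)\big)=\frac{\varphi(\bar y_i;\theta,\lambda_i)}{\varphi(\bar y_i;f(x_i),\lambda_i)}.$$

Holding the run fixed, average this over $\theta\sim\mathcal N(\mu_{i-1}(x_i),\sigma_{i-1}^2(x_i))$. Variances add under convolution, so the average is

$$L_i=\frac{\varphi(\bar y_i;\mu_{i-1}(x_i),d_i^2)}{\varphi(\bar y_i;f(x_i),\lambda_i)}=\exp\Big(\tfrac12(\xi_i^2-z_i^2)-\ell_i\Big).$$

The law of $\theta-f(x_i)$ is determined before trial $i$, so (10) and Tonelli's theorem give $\mathbb E_iL_i=1$. Thus $\prod_{i\le n}L_i$ is a nonnegative martingale starting at one. With probability at least $1-\delta$ it stays below $1/\delta$, and then

$$\sum_{i\le n}(\xi_i^2-z_i^2)\le2\Gamma_n+2\log(1/\delta)\quad\text{for all }n.$$

Substitute this into (7). □

The first half of Thm. 4.1 rests on the following bound, which holds for any thresholds $\tau_q$.

**Theorem A.1.** *Let $\beta_i$ be nondecreasing, with $\beta_i\ge\sqrt{B^2+2\Gamma_{i-1}+2\log(1/\delta)}$. With probability at least $1-\delta$, for all $N\ge1$,*

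$$R_N\le s\beta_N\sqrt{8N\Gamma_N/q_0}+2\kappa\beta_N\Gamma_N. \tag{11}$$

*Proof.* Work on the event of Lemma A.2. Fix $i\le N$ and write $\sigma=\sigma_{i-1}(x_i)\le\kappa$. By the choice of $x_i$,

$$f(x^*)\le\mu_{i-1}(x^*)+\beta_i\sigma_{i-1}(x^*)\le\mu_{i-1}(x_i)+\beta_i\sigma\le f(x_i)+2\beta_N\sigma.$$

By (3), $\sigma e^{-\ell_i}=\sqrt{\lambda_i(1-e^{-2\ell_i})}$. Using $1-e^{-t}\le t$ twice, together with $\lambda_i\le s^2/q_0$,

$$\sigma=\sigma e^{-\ell_i}+\sigma(1-e^{-\ell_i})\le s\sqrt{2\ell_i/q_0}+\kappa\ell_i.$$

Sum over $i$ and use $\sum_{i\le N}\sqrt{\ell_i}\le\sqrt{N\Gamma_N}$. □

**Remark A.1** (The rate for the original parameters)**.** By Lemma A.1, the choice (4) equals $\beta_i=B+\sqrt{2\Gamma_{i-1}+2\log(1/\delta)}$, so Thm. A.1 applies. On a finite set $\mathcal P$, the positive semidefinite matrix $\mathbf A=\mathbf\Lambda_N^{-1/2}k(\mathbf X_N,\mathbf X_N)\mathbf\Lambda_N^{-1/2}$ has rank at most $|\mathcal P|$ and trace at most $Nq_{\max}\kappa^2/s^2$. Hence, for any inputs,

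$$2\Gamma_N=\log\det(\mathbf I+\mathbf A)\le|\mathcal P|\log\big(1+Nq_{\max}\kappa^2/s^2\big).$$

Both $\gamma_N$ and $\beta_N^2$ are therefore logarithmic, and (11) is $\widetilde{\mathcal O}(\sqrt{N/q_{\min}})$.

The second half of Thm. 4.1 follows from (10) as well.

**Theorem A.2.** *Fix $N$ and let $a=s\sqrt{2\log(2N/\delta)/q_0}$. Suppose that $q_{\max}\ge q_{\min}+2$ and $\tau_{q_0}\ge2a$. With probability at least $1-\delta$, every $i\le N$ with $f(x_i)<\max_{l<i}f(x_l)$ has $\hat q_i=q_{\min}+1<q_{\max}$.*

*Proof.* If $\bar\varepsilon_{i,q_0}\ge a$, then $Z_{i,q_0}(a)\ge e^{q_0a^2/(2s^2)}=2N/\delta$. If $\bar\varepsilon_{i,\hat q_i}\le-a$, then likewise $Z_{i,\hat q_i}(-a)\ge2N/\delta$, because $\hat q_i\ge q_0$. By (10) and Markov's inequality, each of these $2N$ events has probability at most $\delta/(2N)$. When none occurs, $l<i$ and $f(x_i)<f(x_l)$ imply

$$\bar y_{i,q_0}<f(x_i)+a<f(x_l)+a<\bar y_l+2a\le\bar y_l+\tau_{q_0}.$$

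So (1) ends trial $i$ at step $q_0=q_{\min}+1$. □

The thresholds in (4) satisfy $\tau_{q_0}\ge2a$. A union bound over Thms. A.1 and A.2, together with Remark A.1, proves Thm. 4.1.

## B ADDITIONAL DISCUSSION ON THE EXPLICIT REGRET BOUND

This section is not needed for Thm. 4.1. It shows that the failure described in Sec. 5 is confined to short horizons, for every bounded kernel.

**Corollary B.1.** *Let $q_{\max}>q_{\min}$. There is an $N_0$, depending only on $B,\kappa,s,q_{\min},q_{\max}$, such that on the event of Thm. A.1, inequality (5) holds for all $N\ge N_0$.*

*Proof.* Here $q_0=q_{\min}+1$, so $q_{\min}^{-1/2}-q_0^{-1/2}\ge\frac12q_0^{-3/2}$. Let $c=s^2/(2\kappa^2q_0^3)$. If $\Gamma_N\le cN$, then

$$2\kappa\Gamma_N\le2\kappa\sqrt{cN\Gamma_N}=\tfrac12q_0^{-3/2}\,s\sqrt{8N\Gamma_N}\le\big(q_{\min}^{-1/2}-q_0^{-1/2}\big)\,s\sqrt{8N\Gamma_N},$$

so (11) and $\Gamma_N\le\gamma_N$ give (5).

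If instead $\Gamma_N>cN$, then $\gamma_N>cN$ and

$$\beta_N^2\ge2\Gamma_N-2\ell_N\ge2cN-\log(1+q_{\max}\kappa^2/s^2).$$

For large $N$ this is at least $cN$, so the right side of (5) is at least $sc\sqrt{8/q_{\min}}\,N^{3/2}$. That eventually exceeds $2\kappa BN$, which bounds $R_N$ because $|f|\le\kappa B$. □
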